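# On the (Im)Possibility of Estimating Differential Privacy: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Gorla, Jalouzot, Granese, Palamidessi and Piantanida showed that the privacy level of a black-box mechanism cannot be estimated in general, whereas histograms estimate it when the output densities are suitably Lipschitz on a closed interval. We give a short, self-contained proof of each half, valid at once for pure and for Rényi local differential privacy. For impossibility, we run the estimator on a sequence of mechanisms with the same randomness: the runs are eventually identical, while the privacy levels diverge. For possibility, we observe that the estimate is the Rényi divergence of two histograms, and that this divergence respects pointwise multiplicative bounds. We also find that the sample size originally stated for pure privacy lacks a union bound. We prove that it still suffices for every precision $\gamma\ge10^{-12}$, and that it fails as $\gamma\to0$.

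## I. Introduction

Differential privacy (DP) limits how much the output distribution of a randomized mechanism may change when the data of one person change. In its local version (LDP), the output densities of any two inputs must agree up to a factor $e^\epsilon$. Its Rényi relaxation (LRDP) bounds their Rényi divergence instead [3].

A user who cannot inspect a mechanism can only run it and look at the answers. Gorla et al. [1] asked whether $\epsilon$ can be recovered in this "black-box" scenario. Their main result has a negative half (Impossibility, [1, Thm. 1]) and a positive half (Correctness, [1, Thm. 2]), each with a Rényi counterpart [1, Thms. 5 and 6]. Here we show that two short arguments account for all four.

### A. Our contribution

Our results are as follows.

- We prove both impossibility theorems at full strength by one coupling. It needs no tail bound, no conditioning and no decomposition over the stopping time.
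- We prove both histogram estimators correct, for every precision and confidence, from one lemma. This replaces the four lemmas and three claims used in [1]. In particular, we recover [1, Thm. 6] with its exact parameters.
- We show that [1, Thm. 2] cannot be proved verbatim, because its sample size is too small at extremely fine precisions. We prove it for all $\gamma$ once a missing factor is restored, and exactly as printed for all $\gamma\ge10^{-12}$.

Section II fixes the notation and states the lemma. Section III gives the two main theorems, examines the sample size of [1], and passes from one pair of inputs to all pairs. Section IV derives the Rényi statements of [1], and Section V concludes.

Appendix A contains the entire proof of the two main theorems. Appendix B contains the comparison with the constants of [1] and the extension to all pairs. No result of [1] is used.

### B. Related work

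The closest work is [1], from which we take the problem, the estimators, the lower bound $\tau$ on the densities, and the idea of using Bernoulli distributions with a rare outcome. The proofs differ in three ways. First, [1] proves impossibility by summing over the number of samples and choosing a quantile of the answer for each number, while we compare single runs. Second, for LDP it follows the true and the empirical maximizing sub-intervals through a case analysis, while we never select a sub-interval. Third, for LRDP it converts between additive and multiplicative errors, at a cost exponential in the order, while our errors stay multiplicative. A journal version [2] has appeared. We have seen only its abstract, so our numbering and our comments on constants refer to [1].

That rare events defeat distribution-free inference is an idea of Bahadur and Savage [4], developed for density functionals by Donoho [5]. Gilbert and McMillan [6] proved that pure DP cannot be tested with finite query complexity. Coupling through common uniform variables is a standard device.

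On the positive side, our lemma is the textbook analysis of a histogram, using Chernoff's method [7]. Our stability inequality (10) can also be obtained from Mironov's weak triangle inequality [3, Prop. 11 and Cor. 4], although we prove it directly. Plug-in estimators based on kernels are studied in [8] for Rényi divergence, and in [9], [10] for black-box privacy, where the guarantees are asymptotic. We claim no novelty for these tools, only for the proofs assembled from them and for Theorem 3.

Finally, the missing union bound is an instance of selection bias, whose effect on privacy audits is examined by Dorseuil et al. [11].

## II. Preliminaries

### A. Local and Rényi Differential Privacy

A mechanism $p_{Z|X}$ assigns to each input $x\in\mathcal X$ a density $p_x$ on an output set $\mathcal Z$. For positive densities $p,q$ and $1<\alpha<\infty$, let

$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad D_\infty(p\|q)=\log\sup\frac pq. \tag{1}$$

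Logarithms are natural, and the integral is a sum when $\mathcal Z$ is discrete. We only evaluate (1) on positive densities, so conventions about zeros play no role.

**Definition II.1 (Privacy levels).** For $1<\alpha\le\infty$, set

$$\epsilon^\star_\alpha(x_1,x_2)=D_\alpha(p_{x_1}\|p_{x_2}),\qquad \epsilon^\star_\alpha(p_{Z|X})=\sup_{x_1,x_2}\epsilon^\star_\alpha(x_1,x_2).$$

The order $\alpha=\infty$ corresponds to LDP, and we then drop the subscript. Finite orders correspond to LRDP. We write $\kappa=(2\alpha-1)/(\alpha-1)$, with $\kappa=2$ for $\alpha=\infty$.

### B. Lipschitz densities and histograms

For the positive results, $\mathcal Z=[a,b]$ has width $W=b-a$ and the densities are $C$-Lipschitz, that is, $|p(z)-p(y)|\le C|z-y|$. As in [1], we require $C<2/W^2$. We also take $C>0$, since otherwise all densities are uniform. Put

$$\tau=\frac1W-\frac{CW}2>0,\qquad \varphi(t)=\int_0^t ue^{-u}\,du=1-(1+t)e^{-t}. \tag{2}$$

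Partition $\mathcal Z$ into $m$ sub-intervals $I_1,\dots,I_m$ of width $w=W/m$. Draw $n$ independent samples from $p$, and let $N_j$ count those in $I_j$. The *histogram* $\hat p$ is the density equal to $N_j/(nw)$ on $I_j$.

**Lemma 1.** *Every $C$-Lipschitz density $p$ on $[a,b]$ satisfies $p\ge\tau$. Moreover, for each $t>0$, except with probability at most $2me^{-nw\tau\varphi(t)}$, its histogram is positive and*

$$|\log\hat p-\log p|\le t+\frac{Cw}{2\tau}\quad\text{on all of }[a,b].$$

## III. On the estimation of $\epsilon$ in Local Differential Privacy

An *estimator* is a randomized algorithm that returns a real number. It may repeatedly choose an input $x$, in the light of earlier answers, and receive a fresh sample from $p_x$. Its goal is an error of at most $\gamma>0$ (the precision) with probability at least $\delta\in(0,1)$ (the confidence). Since finite orders require no extra work, we state the main theorems for all $1<\alpha\le\infty$.

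### A. Impossibility result

**Theorem 1 (Impossibility).** *Fix $\alpha$, $\gamma$, $\delta$, distinct inputs $x_1,x_2$, and an estimator that terminates almost surely on every mechanism. There is a mechanism with $\mathcal Z=\{0,1\}$ on which its answer $\tilde\epsilon$ satisfies*

$$\Pr\big(\epsilon^\star_\alpha(x_1,x_2)-\tilde\epsilon>\gamma\big)>1-\delta.$$

*Proof idea.* A run that sees only zeros is finite, so it is unchanged when the output 1 is given a small enough probability. The privacy level can meanwhile be made arbitrarily large. See Appendix A. ∎

**Remark 1.** The error is an underestimate, so the theorem also holds for $\epsilon^\star_\alpha(p_{Z|X})$. For the central model, take $x_1,x_2$ to be adjacent databases. For continuous outputs, replace 0 and 1 by uniform points of $[0,\frac12)$ and $[\frac12,1]$. This preserves (1), and the added randomness can be counted among the coins of the estimator.

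### B. Estimating $\epsilon^\star(x_1,x_2)$

> **Algorithm 1** (parameters $\alpha,m,n$)
> 1. Build histograms $\hat p$ of $p_{x_1}$ and $\hat q$ of $p_{x_2}$, with counts $N_j$ and $M_j$.
> 2. Fail if some count is zero.
> 3. Return $\tilde\epsilon=D_\alpha(\hat p\|\hat q)$.

Written out, the answer is

$$\max_j\log\frac{N_j}{M_j}\quad(\alpha=\infty),\qquad \frac1{\alpha-1}\log\sum_j\Big(\frac{N_j}{M_j}\Big)^{\alpha}\frac{M_j}n\quad(\alpha<\infty).$$

These are exactly the estimators called Algorithms 1 and 3 in [1].

**Theorem 2 (Correctness).** *Let $p_{x_1},p_{x_2}$ be $C$-Lipschitz on $[a,b]$, with $C<2/W^2$. Suppose that, for some $t>0$,*

$$\kappa\Big(t+\frac{Cw}{2\tau}\Big)\le\gamma\qquad\text{and}\qquad 4me^{-nw\tau\varphi(t)}\le1-\delta. \tag{3}$$

*Then*

$$\Pr\big(\text{Algorithm 1 succeeds and }|\tilde\epsilon-\epsilon^\star_\alpha(x_1,x_2)|\le\gamma\big)\ge\delta. \tag{4}$$

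*Proof idea.* By Lemma 1, each histogram is everywhere within a factor $e^{\gamma/\kappa}$ of its density. Such bounds pass through the powers, the integral and the supremum in (1). See Appendix A. ∎

Condition (3) can be met for every $\gamma$ and $\delta$, for instance by

$$t=\frac\gamma{2\kappa},\qquad m=\Big\lceil\frac{\kappa CW}{\tau\gamma}\Big\rceil,\qquad n\ge\frac{\log(4m/(1-\delta))}{w\tau\varphi(t)}.$$

### C. On the number of samples

For $\alpha=\infty$, [1, Thm. 2] asserts (4) when

$$m=\Big\lceil\frac{6CW}{\tau\gamma}\Big\rceil \tag{5}$$

and

$$2m(1-w\tau)^n+4f(n,w\tau,\gamma/12)\le1-\delta, \tag{6}$$

where

$$f(n,y,s)=\frac{\exp\!\big(-ny\frac{(e^s-1)^2}{1+e^s}\big)+\exp\!\big(-ny\frac{(1-e^{-s})^2}2\big)}{1-(1-y)^n}.$$

The proof in [1] takes a tail bound for a fixed sub-interval and applies it to the one maximizing $N_j/M_j$, which depends on the samples. A union bound repairs this step but turns $4f$ into $4mf$. The next theorem shows that the omission matters, though only at extremely fine precisions.

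**Theorem 3.** *Take $\alpha=\infty$, densities as in Theorem 2, and $m$ as in (5).*

*(a) If (6) holds with $4mf$ in place of $4f$, then (4) holds.*

*(b) If (6) holds as printed and $\gamma\ge10^{-12}$, then (4) holds.*

*(c) Fix $\delta$, let both densities be uniform on $[0,1]$, and take $C=1$ and $\gamma=12/m$. With the least $n$ satisfying (6), the probability in (4) tends to $0$ as $m\to\infty$.*

We do not determine the exact precision below which (6) becomes insufficient. Theorem 2 applies at every precision.

**Remark 2.** With $m$ as in (5), we may take $t=5\gamma/12$ in (3). For the experiment of [1] with $W=1$, $C=1.58$, $\gamma=0.5$ and $\delta=0.8$, this shows that $n=173{,}000$ suffices, against the $1{,}863{,}132$ used there.

### D. Estimating $\epsilon^\star(p_{Z|X})$

Let $\mathcal X=[c,d]$. Following [1], split it into $k$ equal buckets. Build a histogram $\hat p_i$ at the mid-point of bucket $i$, fail if some count is zero, and otherwise return $\max_{i,j}D_\alpha(\hat p_i\|\hat p_j)$.

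**Theorem 4.** *Let every $p_x$ be $C$-Lipschitz, with $C<2/W^2$, and let $x\mapsto p_x(z)$ be $D$-Lipschitz for every $z$. Suppose that, for some $t>0$,*

$$\kappa\Big(t+\frac{Cw}{2\tau}+\frac{D(d-c)}{2k\tau}\Big)\le\gamma\qquad\text{and}\qquad 2kme^{-nw\tau\varphi(t)}\le1-\delta.$$

*Then, with probability at least $\delta$, this procedure succeeds and its answer is within $\gamma$ of $\epsilon^\star_\alpha(p_{Z|X})$.*

**Remark 3.** In [1, Thms. 4 and 7], each pair of mid-points gets an independent run at confidence $\sqrt\delta$, however large $k$ is. This also lacks a union bound. Take uniform densities, $m\ge2$, and a fixed $n$ so large that a successful run with $N_1=n-m+1$ and $M_1=1$ answers more than $\gamma$. As $k\to\infty$, some run has this outcome with probability tending to 1. Our proof does cover independent runs, if $2k^2$ replaces $k$ in the second condition.

## IV. On the estimation of $\epsilon$ in Local Rényi Differential Privacy (LRDP)

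The impossibility statement [1, Thm. 5] is contained in Theorem 1. For the positive statement [1, Thm. 6], let $\tau_1=\frac1W+\frac{CW}2$ and

$$L=2\Big(\frac{\tau_1}\tau\Big)^{2\alpha-1},\qquad \gamma'=\min\Big(\frac\gamma{2\kappa L},\frac{\log2}{2\alpha-1}\Big).$$

Here $L$ is the ratio $K/K'$ of [1], and the parameters prescribed there are those satisfying

$$\frac{Cw}{2\tau}\le\frac\gamma{2\kappa L},\qquad 2m(1-w\tau)^n+2mf(n,w\tau,\gamma')\le1-\delta. \tag{7}$$

**Theorem 5.** *For $1<\alpha<\infty$, condition (7) implies (3). Hence [1, Thm. 6] holds as stated.*

The factor $L$ grows exponentially with $\alpha$. Condition (3) depends on the order only through $\kappa$, which lies between 2 and 3 for $\alpha\ge2$.

## V. Conclusion and Future work

Both halves of the result of [1] come down to continuity. An estimator that terminates cannot react to a vanishing additive change of the probabilities, although the privacy level can. The privacy level is, however, stable under small multiplicative changes, and the Lipschitz assumption makes histograms accurate in that sense.

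It would be interesting to find the optimal number of samples for finite $\alpha$. There, the errors of different sub-intervals can cancel in the integral, and a uniform bound does not exploit this.

## Appendix

### A. Proofs of the main theorems

**Proof of Lemma 1.** For $z\in[u,v]\subseteq[a,b]$ with $u<v$,

$$\Big|p(z)-\frac1{v-u}\int_u^vp\Big|\le\frac C{v-u}\int_u^v|z-y|\,dy\le\frac{C(v-u)}2. \tag{8}$$

On $[a,b]$ the average of $p$ is $1/W$, so $p\ge\tau$. On $I_j$, (8) puts $p$ within $Cw/2$ of its average $\bar p_j$. Both are at least $\tau$, so $|\log p-\log\bar p_j|\le Cw/(2\tau)$ there.

On $I_j$ we also have $\hat p/\bar p_j=N_j/\mu_j$, where $N_j$ is binomial with mean $\mu_j=nw\bar p_j\ge nw\tau$. For real $\theta$,

$$\mathbb E\,e^{\theta N_j}=\big(1+\mu_j(e^\theta-1)/n\big)^n\le e^{\mu_j(e^\theta-1)}.$$

Markov's inequality then gives $\Pr(\theta N_j\ge\theta e^\theta\mu_j)\le e^{-\mu_j\varphi(-\theta)}$. Take $\theta=\pm t$ and note that $\varphi(-t)=\int_0^tue^u\,du\ge\varphi(t)$. This yields

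$$\Pr\big(N_j/\mu_j\notin[e^{-t},e^t]\big)\le2e^{-\mu_j\varphi(t)}. \tag{9}$$

A union bound over $j$ finishes the proof. ∎

**Proof of Theorem 1.** For integers $\ell\ge2$, let the mechanism $\mathcal K_\ell$ output 1 with probability $1/\ell$ on $x_1$, and with probability $e^{-\ell}\le1/\ell$ on every other input. Keeping only the output 1 in (1), its level $\epsilon_\ell=\epsilon^\star_\alpha(x_1,x_2)$ satisfies

$$\epsilon_\ell\ge\ell-(\kappa-1)\log\ell\longrightarrow\infty.$$

Let $\mathcal K_\infty$ always output 0. Run the estimator on all these mechanisms with the same coins and the same independent uniform variables $U_1,U_2,\ldots\in(0,1)$. The $i$-th sample is 1 exactly when $U_i$ is below the probability of 1 for the requested input.

Almost surely, the run on $\mathcal K_\infty$ stops, having used finitely many $U_i$. Once $1/\ell$ is below all of them, the run on $\mathcal K_\ell$ is the same run, so its answer $\tilde\epsilon_\ell$ no longer depends on $\ell$. Thus $\epsilon_\ell-\tilde\epsilon_\ell\to\infty$ almost surely, and $\Pr(\epsilon_\ell-\tilde\epsilon_\ell>\gamma)\to1$. ∎

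**Proof of Theorem 2.** Write $p=p_{x_1}$, $q=p_{x_2}$ and $\eta=\gamma/\kappa$. By Lemma 1 and (3), with probability at least $\delta$, both $\hat p/p$ and $\hat q/q$ lie in $[e^{-\eta},e^\eta]$ everywhere. Then the algorithm succeeds.

Moreover, $\hat p/\hat q$ is within a factor $e^{2\eta}$ of $p/q$. For finite $\alpha$, likewise, $\hat p^\alpha\hat q^{1-\alpha}$ is within a factor $e^{(2\alpha-1)\eta}$ of $p^\alpha q^{1-\alpha}$. Suprema and integrals preserve these bounds, so (1) gives

$$|D_\alpha(\hat p\|\hat q)-D_\alpha(p\|q)|\le\kappa\eta=\gamma. \tag{10}$$

∎

### B. Remaining proofs

Directly from the definition of $f$,

$$f(n,w\tau,s)\ge e^{-nw\tau(1-e^{-s})^2/2}. \tag{11}$$

The following lemma translates the conditions of [1] into ours.

**Lemma 2.** *If $s>0$ and $2mf(n,w\tau,s)\le1-\delta$, then the second condition in (3) holds with $t=2s$.*

*Proof.* We have $\varphi(2s)-(1-e^{-s})^2=2e^{-2s}(e^s-1-s)\ge0$. By (11),

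$$4me^{-nw\tau\varphi(2s)}\le4mf(n,w\tau,s)^2\le(1-\delta)^2/m\le1-\delta.\qquad∎$$

**Proof of Theorem 3.** Put $s=\gamma/12$. By (5), $Cw/(2\tau)\le s$.

*(a)* By Lemma 2, condition (3) holds with $t=2s$.

*(b)* The first condition in (3) holds with $t=5s$. We follow the proof of Theorem 2, but sum (9) more carefully.

Evaluating the middle term of (8) on $[a,b]$ gives

$$p(z)\ge\tau+\frac CW(z-a)(b-z).$$

If $i$ sub-intervals separate $I_j$ from the nearer endpoint, it follows that $p\ge\tau+iCw/2$ on $I_j$. When $i\ge1$ we have $m\ge2$, so (5) gives $m\le12CW/(\tau\gamma)$, that is, $Cw\ge\tau s$. Hence $\mu_j\ge nw\tau(1+is/2)$ for all $i\ge0$.

Each $i$ occurs at most twice for each of the two densities. With $\rho=e^{-nw\tau\varphi(5s)}$, the probability of failure or of an error above $\gamma$ is therefore at most

$$8\sum_{i\ge0}\rho^{1+is/2}=\frac{8\rho}{1-\rho^{s/2}}. \tag{12}$$

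Define

$$R(s)=\frac{2\varphi(5s)}{(1-e^{-s})^2}=\frac{\int_0^s25ue^{-5u}\,du}{\int_0^s(1-e^{-u})e^{-u}\,du}.$$

If $2\le r\le R(s)$, then (6) and (11) give $\rho\le((1-\delta)/4)^r\le(1-\delta)4^{-r}$. Consequently,

$$1-\rho^{s/2}\ge1-2^{-rs}\ge\tfrac12\min(1,rs).$$

So (12) is at most $1-\delta$ provided that $rs\ge4^{2-r}$.

The ratio of the two integrands is $25e^{-3u}u/(e^u-1)$, which decreases. Hence $R$ decreases, and the following choices of $r$ work.

| Range of $s$ | $r$ | Why $r\le R(s)$ | Why $rs\ge4^{2-r}$ |
|---|---|---|---|
| $[1/2,\infty)$ | $2$ | $R(\infty)=2$ | $rs\ge1$ |
| $[10^{-3},1/2]$ | $9$ | $R(1/2)>9.2$ | $9\cdot10^{-3}>4^{-7}$ |
| $[10^{-14},10^{-3}]$ | $24$ | $R(s)\ge25e^{-5s}>24$ | $24\cdot10^{-14}>4^{-22}$ |

These ranges cover every $\gamma\ge10^{-12}$.

*(c)* Here $\tau=1/2$, so (5) holds, $w\tau=1/(2m)$ and $s=1/m$. The left side of (6) decreases in $n$, and it tends to $8e^{-A/4}$ when $n/m^3\to A>0$. The least admissible $n$ therefore satisfies $n/m^3\to A=4\log(8/(1-\delta))$. Every count has mean $\mu=n/m$, and $(e^\gamma-1)\sqrt\mu\to12\sqrt A$.

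Fix an integer $h\ge1$ and let $m\ge h$. Since $\epsilon^\star(x_1,x_2)=0$, the event in (4) requires $N_j\le e^\gamma M_j$ for all $j\le h$. Equivalently,

$$\frac{N_j-\mu}{\sqrt\mu}-e^\gamma\,\frac{M_j-\mu}{\sqrt\mu}\le(e^\gamma-1)\sqrt\mu\qquad(j\le h). \tag{13}$$

The vector of these $2h$ normalized counts is a sum of independent centred vectors whose norms tend to 0 uniformly. Its variances are $1-1/m$, and its covariances are $-1/m$ or 0. By the Lindeberg–Feller central limit theorem, it converges in law to $2h$ independent standard normal variables.

The probability of (13) thus tends to $\Pr(G\le12\sqrt A)^h$, where $G$ is centred normal with variance 2. The base is below 1 and $h$ is arbitrary, so the probability in (4) tends to 0. ∎

**Proof of Theorem 4.** Let $x$ lie in the bucket with mid-point $x_i$. All densities are at least $\tau$, so $|\log p_x-\log p_{x_i}|\le D(d-c)/(2k\tau)$.

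Apply Lemma 1 to the $k$ mid-points. With probability at least $\delta$, every $p_x$ is within a factor $e^{\gamma/\kappa}$ of the histogram of its bucket. On this event the procedure succeeds. As in (10),

$$|D_\alpha(\hat p_i\|\hat p_j)-D_\alpha(p_x\|p_{x'})|\le\gamma$$

for all $x$ in bucket $i$ and $x'$ in bucket $j$. Taking the supremum of each divergence over $x,x'$ proves the theorem. ∎

**Proof of Theorem 5.** Take $t=2\gamma'$. Lemma 2 gives the second condition in (3). Since $L\ge2$, the first follows from

$$\kappa\Big(2\gamma'+\frac{Cw}{2\tau}\Big)\le\frac{3\gamma}{2L}\le\gamma.\qquad∎$$
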